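# The critical dimension of principal manifolds: minimax rates and bootstrap confidence sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal manifold splits a probability measure into a measure on the manifold and centered measures on its normal spaces. We determine how well such a manifold can be learned from $N$ observations, in every dimension $d$ and every codimension. For densities of smoothness $s>1$, the local minimax Hausdorff risk at a nondegenerate closed principal manifold is of order $N^{-1/2}$ if $d\le3$, $N^{-1/2}\log N$ if $d=4$, and $(\log N/N)^{(s+2)/(2s+d)}$ if $d\ge5$. We also find the sharp rates for the normal spaces and the curvature. No exponent involves the ambient dimension, and nondegeneracy is generic. A half-sample bootstrap gives confidence sets with asymptotically exact coverage for every $d$. Confidence sets of optimal size that need no knowledge of $s$ exist precisely when $d\le4$.

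## 1. Introduction

Data that concentrate near a submanifold of $\mathbb R^n$ can be described by a distribution on the submanifold and a distribution of residuals on each normal space. The normal-bundle bootstrap (NBB) of Zhang and Ghanem [25] estimates this decomposition and resamples from it. Its authors expected that the sample only has to be large relative to the manifold dimension $d$. They also proposed confidence sets for the principal manifolds of Hastie and Stuetzle [15], obtained by estimating the mean in each normal space. Neither point was proved, and for a fixed density the known rates for their base manifold, the density ridge, deteriorate with $n$.

This paper gives the sampling theory of the decomposition when the base is a principal manifold. For $j=0,1,2$, put

$$
\epsilon_N(j,s)=\begin{cases}N^{-1/2},& d+2j<4,\\ N^{-1/2}\log N,& d+2j=4,\\ (\log N/N)^{(s+2-j)/(2s+d)},& d+2j>4.\end{cases}
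$$

We prove that this is the local minimax rate for the position of the manifold ($j=0$), its normal spaces ($j=1$) and its curvature ($j=2$), logarithms included (Theorems 3.3 and 3.6). The marginal density and conditional expectations on the fibers are learned at the rate of $d$-dimensional regression (Corollary 3.4). We then construct confidence sets with exact asymptotic coverage (Theorem 3.5). One round of fiber means, as proposed for NBB, does not remove the error of a pilot manifold (section 4.2).

Our estimator is the principal manifold of a kernel density estimate on $\mathbb R^n$, with the bandwidth chosen as if the dimension were $d$. When $n>2s+d$, this density estimate is inconsistent. Two facts explain why its principal manifold is nevertheless optimal. Self-consistency sees a density only through integrals over normal disks, and these fluctuate as in dimension $d$. It is also a second-order elliptic system, so solving it smooths the sampling noise by two derivatives. The Green's function of such a system is square integrable exactly when $d<4$.

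### 1.1. Related literature

Duchamp and Stuetzle [9] computed the second variation of the mean squared distance for planar principal curves and showed that they are saddle points. Beinert et al. [3] characterized principal curves in $\mathbb R^n$ by an ordinary differential equation in transverse moments. Section 2 starts from the analogues of these computations for submanifolds. Because of the saddle property, statistical work has mostly changed the objective, by a length constraint [8, 17], a penalty [20], or another loss [13]. We know of no published minimax rate or valid confidence set for self-consistent principal manifolds.

For density ridges, Genovese et al. [12] obtain the rate $(\log N/N)^{2/(n+8)}$, Chen et al. [5] bootstrap a smoothed ridge, and Qiao [22] identifies the ridge points that subspace-constrained mean shift recovers. Rates free of $n$ are known for latent manifolds when the noise is small [1, 23] or uniform [2, 11]. In our setting the noise has fixed size and unknown law, and it varies along the manifold.

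Several tools are borrowed. Plug-in estimators can beat the rate of the density estimate [4], and a gain through a linearized elliptic equation occurs for optimal transport maps [19]. We use twicing kernels [21], the Green's function argument of [16], and the Gaussian approximations of [6, 7]. The genericity argument is modeled on the bumpy metric theorem [24], and the obstruction to adaptation is of the type found by Low [18].

## 2. Mathematics: self-consistency as an elliptic system

Fix $1\le d<n$, a radius $\rho>0$, and a smooth function $\chi\ge0$ on $[0,\infty)$ that vanishes on $[\rho^2/2,\infty)$. Write $\chi_v=\chi(|v|^2/2)$ and $\chi'_v=\chi'(|v|^2/2)$.

**Definition 2.1.** Let $M$ be a compact $C^3$ $d$-submanifold of $\mathbb R^n$, without boundary and with reach greater than $\rho$. Write each point within distance $\rho$ of $M$ as $x=\pi(x)+v$, with $\pi(x)\in M$ and $v$ normal. We call $M$ a *principal manifold* of a continuous density $f$ if $\chi_vf$ does not vanish identically on any fiber of $\pi$, and

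$$\int\chi_v\,\langle v,\varphi(\pi(x))\rangle f(x)\,dx=0\qquad\text{for all continuous }\varphi:M\to\mathbb R^n .$$

If $f$ is supported where $\chi_v=1$, this is the condition $\mathbb E[X\mid\pi(X)]=\pi(X)$ of [15]. In general each point of $M$ is a trimmed mean of its fiber, which allows unbounded noise and outliers.

### 2.1. Differential geometry

Let $\Gamma$ be a smooth closed $d$-submanifold, and let $\Pi=\Pi_p$ be the orthogonal projection onto $N_p\Gamma$. A section $u$ of $N\Gamma$ defines $y(p)=p+u(p)$ and the graph $M_u=y(\Gamma)$. Let $P_u(p)$ be the orthogonal projection onto $N_{y(p)}M_u$.

We only consider sections for which $y$ is an embedding, $M_u$ has reach greater than $\rho$, and $N_p\Gamma$ is transversal to $M_u$ at $y(p)$. These conditions are open in $C^2$ [10, Thm 4.19]. Every $M$ in Definition 2.1 is such a graph, with $\Gamma$ taken from a fixed countable family.

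In local coordinates, let $Q_{ik}(v)=\langle\partial_iy,\partial_ky\rangle-\langle v,\partial_i\partial_ky\rangle$. This matrix is positive definite for normal vectors with $|v|\le\rho$, and $Q^{ik}$ denotes its inverse. Let $Q^\Gamma$ and $dp$ be the metric and volume of $\Gamma$. The substitution $x=y(p)+v$ gives

$$dx=\Theta\,dv\,dp,\qquad \Theta=\frac{\det Q(v)}{(\det Q(0)\det Q^\Gamma)^{1/2}} .$$

Define

$$F(u,f)(p)=\Pi_p\int_{N_{y(p)}M_u}v\,\chi_v\,f(y(p)+v)\,\Theta\,dv. \tag{2.1}$$

By transversality, $M_u$ is self-consistent if and only if $F(u,f)=0$. The map $F$ is linear in $f$, and we also apply it to signed functions. Let $J(u,f)=D_uF(u,f)$.

**Proposition 2.2 (second variation).** *Put $L_i\varphi=\langle v,\partial_i\varphi\rangle-\langle\varphi,\partial_iy\rangle$. Then $\langle J(u,f)\varphi,\psi\rangle_{L^2}$ equals the symmetric form*

$$B(\varphi,\psi)=\int\Big\{\chi_v\big[Q^{ik}L_i\varphi\,L_k\psi-\langle\varphi,\psi\rangle\big]-\chi'_v\langle v,\varphi\rangle\langle v,\psi\rangle\Big\}f\,dx. \tag{2.2}$$

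*At a principal manifold, $J$ is strongly elliptic, and $B$, extended to $\mathbb R^n$-valued fields, vanishes whenever $\varphi$ is tangent to $M_u$.*

*Proof.* We have $\langle F,\psi\rangle_{L^2}=\int\chi_v\langle v,\psi(p)\rangle f\,dx$. Fix $x$ and vary $u$ in the direction $\varphi$. Differentiating $\langle x-y(p),\partial_iy(p)\rangle=0$ gives

$$\dot p^k=Q^{ik}L_i\varphi,\qquad \dot v=-\varphi-\dot p^k\partial_ky .$$

The chain rule now gives (2.2).

Second derivatives of $u$ enter (2.1) only through $\det Q(v)$. Hence the leading part of $J$ is $-S^{ik}\partial_i\partial_k$, where

$$S^{ik}=\int\chi_v\,Q^{ik}\,(\Pi v)(\Pi v)^{\mathsf T}f\,\Theta\,dv .$$

This is positive definite, because $\chi_vf$ is nonnegative and is positive on an open subset of each fiber.

If $\varphi=\zeta^k\partial_ky$, then $L_i\varphi=-Q_{ik}\zeta^k$. The integrand of (2.2) reduces to $-\chi_v\langle v,\zeta^k\partial_k\psi\rangle f$, whose integral is zero by self-consistency. ∎

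A principal manifold is *nondegenerate* if the only $H^1$ fields $\varphi$ with $B(\varphi,\cdot)=0$ are the tangent ones. This does not depend on $\Gamma$.

**Assumption 2.3.** The density $f_0$ has finite $C^s(\mathbb R^n)$ norm for some $s>1$, and $M_{u_0}$ is a nondegenerate principal manifold of $f_0$.

We fix $\alpha>0$ with $\beta:=1+2\alpha<\min(s,2)$, and write $\|\cdot\|_\tau$ for the $C^\tau$ norm. We often use the interpolation inequality

$$\|w\|_\tau\lesssim t^{\tau_0-\tau}\|w\|_{\tau_0}+t^{\tau_1-\tau}\|w\|_{\tau_1},\qquad \tau_0\le\tau\le\tau_1,\quad 0<t\le1. \tag{2.3}$$

### 2.2. Measure and density

Let $y$ range over a large closed ball and $P$ over the orthogonal projections of rank $n-d$. The *slices* of a function $g$ and their norms are

$$R_qg(y,P)=\int_{\operatorname{range}P}q(v)\,g(y+v)\,dv,\qquad |g|_\tau=\max_q\|R_qg\|_\tau .$$

Here $q$ runs over the monomials of degree at most $d+2$ multiplied by $\chi_v$ or $\chi'_v$. Smooth local frames of $\operatorname{range}P$ show that $|g|_\tau\lesssim\|g\|_\tau$.

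Both $\Theta$ and $Q^{ik}\Theta$ are polynomials in $v$. Therefore $F(u,f)$, and each coefficient of $B$, is a finite sum of terms

$$b(p,u,\nabla u,\nabla^2u)\;R_qf\big(y(p),P_u(p)\big),\qquad b\text{ smooth}. \tag{2.4}$$

If $R\in C^\beta$ and $z,z'$ are bounded in $C^1$, interpolation between $C^0$ and $C^{2\alpha}$ gives

$$\|DR\circ z-DR\circ z'\|_\alpha\lesssim\|R\|_\beta\,\|z-z'\|_0^\alpha .$$

So each term (2.4) is a $C^1$ map of $(u,f)$ into $C^\alpha$, when $u$ is measured in $C^{2+\alpha}$ and $f$ in the seminorm $|\cdot|_\beta$. Its $C^\alpha$ norm is $O(|f|_\alpha)$.

### 2.3. Elliptic system

We use the standard Schauder and $L^q$ theory of strongly elliptic systems [14]. Let $C^{\alpha-1}$ be the space of distributions $\operatorname{div}b_1+b_0$ with $b_0,b_1\in C^\alpha$.

**Proposition 2.4 (stability).** *There are a ball $\mathcal U\subset C^{2+\alpha}$ about $u_0$ and a number $\delta_0>0$ with the following properties. Let $f,f'\in C^\beta(\mathbb R^n)$ be real functions within $\delta_0$ of $f_0$ in $|\cdot|_\beta$.*

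1. *$F(\cdot,f)$ has exactly one zero $u_f$ in $\mathcal U$. Moreover, $\|u_f-u_{f'}\|_{2+\alpha}\lesssim|f-f'|_\alpha$ and $\|u_f\|_{3+\alpha}\lesssim1$.*
2. *The operator $J_f=J(u_f,f)$ has an inverse that is uniformly bounded as a map $C^\alpha\to C^{2+\alpha}$, $C^{\alpha-1}\to C^{1+\alpha}$, $L^2\to H^2$ and $H^{-1}\to H^1$.*

*Proof.* The operator $J_{f_0}$ is strongly elliptic, with $C^\alpha$ coefficients in both divergence and nondivergence form. It is therefore Fredholm of index zero on all four pairs of spaces. By Proposition 2.2, a section in its kernel is $B$-orthogonal to every field. Such a section is tangent to $M_{u_0}$, hence zero.

For small $\mathcal U$ and $\delta_0$, the map $u\mapsto u-J_{f_0}^{-1}F(u,f)$ is thus a uniform contraction of $\mathcal U$. This gives $u_f$ and the bound

$$\|u_f-u_{f'}\|_{2+\alpha}\lesssim\|F(u_f,f'-f)\|_\alpha\lesssim|f-f'|_\alpha .$$

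By (2.4), the difference quotients of $u_f$ solve linear elliptic systems whose coefficients and right sides are bounded in $C^\alpha$. Schauder estimates then bound $\|u_f\|_{3+\alpha}$. Finally, the coefficients of $J_f$ are $C^\alpha$-close to those of $J_{f_0}$ in both forms, which proves part 2. ∎

For a manifold of reach at least $\rho$, the distance from $y(p)+e$ to $M_u$ is $|P_u(p)e|+O(|e|^2)$. So, after shrinking $\mathcal U$, for $u,u+e\in\mathcal U$,

$$\operatorname{Haus}(M_u,M_{u+e})=\big(1+O(\|e\|_1)\big)\sup_p|P_u(p)e(p)|\asymp\|e\|_0. \tag{2.5}$$

**Proposition 2.5 (genericity).** *In the complete metric space of densities with the $C^s\cap L^1$ norm, those whose principal manifolds are all nondegenerate form a residual set.*

*Proof.* All manifolds in Definition 2.1 are covered by countably many $C^{2+\alpha}$-compact sets $\mathcal K$ of graphs. Fix $\mathcal K$ and a rational $\eta>0$. Let $Z(f)$ be the compact set of $u\in\mathcal K$ such that $F(u,f)=0$ and $\int\chi_vf\Theta\,dv\ge\eta$ on every fiber. By compactness, the densities with $J(u,f)$ invertible for all $u\in Z(f)$ form an open set. It remains to show that this set is dense.

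For $u\in Z(f)$, the range of $J$ is $(\ker J)^\perp$. If $\varphi\in\ker J$ is orthogonal to $F(u,f\xi)$ for all $\xi\in C_c^\infty$, then $\chi_vf\langle v,\varphi\rangle\equiv0$, so $\varphi=0$. Hence finitely many functions $\xi_1,\dots,\xi_m$ make

$$(u,\theta)\mapsto F\big(u,f(1+\theta\cdot\xi)\big)$$

a submersion along $Z(f)\times\{0\}$. Its zero set nearby is a $C^1$ manifold of dimension $m$. By Sard's theorem, almost every small $\theta$ is a regular value of the projection of this manifold to $\mathbb R^m$. For such $\theta$, the operator $J$ is onto, hence invertible, at all nearby zeros. Normalizing $f(1+\theta\cdot\xi)$ gives the required density. ∎

We can now define the statistical model. Fix $A>\|f_0\|_s$ and a closed set $\Omega$ that contains all points within some positive distance of $\operatorname{supp}f_0$. Let

$$\mathcal F=\{\text{densities } f:\ \|f\|_s\le A,\ \|f-f_0\|_0\le\delta,\ \operatorname{supp}f\subset\Omega\}.$$

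The number $\delta>0$ is fixed and small. In particular, (2.3) gives $|f-f_0|_\beta\le\delta_0/2$ on $\mathcal F$. The target is $M_f:=M_{u_f}$.

The choice $\Omega=\mathbb R^n$ is allowed. If $\Omega$ is compact and interior to the set where $\chi_v=1$, every target is a principal manifold in the original sense of [15]. From now on, constants do not depend on $f\in\mathcal F$, on $N$, or on the bandwidth $h$.

Define the linear response $T_fg=-J_f^{-1}F(u_f,g)$. Note that $T_ff=0$.

**Proposition 2.6 (linearization).** *Let $\beta<r\le s$ and $f\in\mathcal F$. Suppose that $|g|_\tau\lesssim h^{r-\tau}$ for $\tau=\alpha,\beta$. There is $\gamma>0$ such that, for small $h$ and $j=0,1,2$,*

$$\|u_{f+g}-u_f-T_fg\|_j\lesssim h^\gamma\big(\|T_fg\|_j+h^{r+2-j}\big).$$

*Proof.* Put $e=u_{f+g}-u_f$ and $\ell=T_fg$. Both are $O(h^{r-\alpha})$ in $C^{2+\alpha}$. Since $F(u_f+e,f+g)=0$,

$$J_f(e-\ell)=\int_0^1\big[J_f-J(u_f+te,f+g)\big]e\,dt .$$

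By (2.4), the divergence-form coefficients of the bracket are $O(h^{r-\alpha})$ in $C^\alpha$. Proposition 2.4 gives $\|e-\ell\|_{1+\alpha}\lesssim h^{r-\alpha}\|e\|_{1+\alpha}$, and hence

$$\|e-\ell\|_{1+\alpha}\lesssim h^{r-\alpha}\|\ell\|_{1+\alpha}.$$

By (2.3), $\|\ell\|_{1+\alpha}\lesssim h^{-1-\alpha}(\|\ell\|_0+h^{r+2})$. This proves the cases $j=0,1$, with exponent $r-\beta$.

For $j=2$, put $\eta=(r-1)/2$ and $t=h^{1+\eta}$. Then

$$\|e-\ell\|_2\lesssim t^{\alpha-1}\|e-\ell\|_{1+\alpha}+t^\alpha\|e-\ell\|_{2+\alpha}\lesssim h^\eta\|\ell\|_2+h^{r+\alpha\eta}.\qquad∎$$

**Proposition 2.7 (Green's function).** *Let $f\in\mathcal F$, $p_0\in\Gamma$, and let $a$ be a unit vector. Then*

$$\langle a,T_fg(p_0)\rangle=\int\Psi g\,dx,\qquad\Psi=\sum_{t\ \mathrm{dyadic},\ t\lesssim1}\Psi_t .$$

*Each $\Psi_t$ is supported on the $\rho$-disks normal to $M_f$ over a ball of radius $O(t)$ about $p_0$, and*

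$$\|\Psi_t\|_0\lesssim t^{2-d},\qquad\|\Psi_t\|_{2+\alpha}\lesssim t^{-d-\alpha}.$$

*Proof.* Since $\|u_f\|_{3+\alpha}\lesssim1$, the coefficients of $B$ are bounded in $C^{1+\alpha}$. By the $L^q$ theory, $\langle a,J_f^{-1}b(p_0)\rangle=\langle G,b\rangle_{L^2}$ for an integrable section $G$. By symmetry, $J_fG=0$ away from $p_0$.

Let $d\ge3$, and let $b$ be supported in an annulus at distance of order $t$ from $p_0$. Then $w=J_f^{-1}b$ solves the homogeneous system on the inner ball. Interior estimates and the Sobolev inequality give

$$|w(p_0)|\lesssim t^{1-d/2}\|w\|_{L^{2d/(d-2)}}\lesssim t^{1-d/2}\|b\|_{L^{2d/(d+2)}}.$$

By duality, $G$ has $L^{2d/(d-2)}$ norm $O(t^{1-d/2})$ on the annulus. Interior Schauder estimates and a dyadic partition of unity now give $G=\sum G_t$, with $\|G_t\|_0\lesssim t^{2-d}$ and $\|G_t\|_{2+\alpha}\lesssim t^{-d-\alpha}$.

For $d\le2$, apply this argument to $J_f-\Lambda\Delta$ on $\Gamma\times\mathbb T^2$, where $\Delta$ is the Laplacian of the torus. Fourier series show that this operator is uniformly invertible for a large constant $\Lambda$. Integrating each piece over $\mathbb T^2$ gives the same decomposition on $\Gamma$.

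Finally, set $\Psi_t(x)=-\chi_v\langle v,G_t(p)\rangle$. The map $x\mapsto(p,v)$ is bounded in $C^{2+\alpha}$, so the bounds carry over. ∎

The map $T_f$ has a local right inverse. Let $\Sigma(p)=\int\chi_v^2(\Pi v)(\Pi v)^{\mathsf T}f\Theta\,dv$, which is uniformly positive definite. For a section $w\in C^{2+\alpha}$, put

$$\xi_w(x)=-\chi_v\big\langle v,(\Sigma^{-1}J_fw)(p)\big\rangle .$$

Then $F(u_f,f\xi_w)=-J_fw$. Together with self-consistency, this gives

$$T_f(f\xi_w)=w,\qquad\int f\xi_w=0,\qquad\int f\xi_w^2\lesssim\|w\|_{H^2}^2,\qquad\|f\xi_w\|_\alpha\lesssim\|w\|_{2+\alpha}. \tag{2.6}$$

We apply (2.6) to the following bumps. Fix $j$ and put $D=d+2j-4$. Take coordinates $z$ centered at a point of $\Gamma$ and a smooth local unit section $b$. Let $\omega$ be smooth, equal to $1$ for $|z|\le1/2$, and supported in $|z|<1$. Then

$$\omega_t=z_1^j\,\omega(z/t)\,b\quad\text{satisfies}\quad\partial_1^j\omega_t(0)=j!\,b(0),\quad\|\omega_t\|_\tau\lesssim t^{j-\tau},\quad\|\omega_t\|_{H^2}^2\lesssim t^{D}. \tag{2.7}$$

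When $D=0$, let $\bar\omega_h$ be the sum of $\omega_t$ over dyadic $t\in[h^{1/2},h^{1/4}]$. In this case $j\le1$, so the second derivatives of the functions $z_1^j\omega(z/t)$ have disjoint supports. Hence

$$|\partial_1^j\bar\omega_h(0)|\asymp\log(1/h),\qquad\|\bar\omega_h\|_{H^2}^2\lesssim\log(1/h). \tag{2.8}$$

## 3. Algorithm

Let $X_1,\dots,X_N$ be independent with density $f\in\mathcal F$. Let $\kappa$ be a smooth even function on $\mathbb R^n$, supported in the ball of radius $1/2$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. We use the twicing kernel $K=2\kappa-\kappa*\kappa$, and write $K_h=h^{-n}K(\cdot/h)$.

**Algorithm 1.** The inputs are the data, the neighborhood $\mathcal U$, an exponent $r\in(\beta,s]$, and a level $1-\nu\in(0,1)$.

1. Set $h=(\log N/N)^{1/(2r+d)}$ and $\hat f=N^{-1}\sum_iK_h(\cdot-X_i)$.
2. Solve $F(\hat u,\hat f)=0$ in $\mathcal U$, and set $\hat M=M_{\hat u}$.
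3. Draw independent uniform signs $\varepsilon_i$. Repeat step 2 with $\hat f^*=N^{-1}\sum_i(1+\varepsilon_i)K_h(\cdot-X_i)$ to obtain $\hat M^*$.
4. Let $\hat q$ be the $(1-\nu)$-quantile of $\operatorname{Haus}(\hat M^*,\hat M)$ given the data. Return $\hat M$ and $\hat q$.

If the equation has no solution, the algorithm returns a fixed element of $\mathcal U$. If it has several, any measurable choice will do. Step 3 refits the manifold on a random half of the sample. Since $\alpha$ can be arbitrarily small, every $r\in(1,s]$ is available.

### 3.1. Qualitative properties

**Lemma 3.1 (slices).** *With probability $1-O(N^{-2})$, we have $|\hat f-f|_\tau+|\hat f^*-f|_\tau\lesssim h^{r-\tau}$ for $\tau=0,\alpha,\beta$.*

*Proof.* The bias is at most a constant times $\|K_h*f-f\|_\tau\lesssim h^{s-\tau}$.

A derivative of order $m\le3$ of $R_q[K_h(\cdot-x)]$ at $(y,P)$ is $O(h^{-d-m})$. It vanishes unless $x$ is within $h$ of the disk $\{y+v:Pv=v,\ |v|\le\rho\}$, and such $x$ form a set of volume $O(h^d)$. Its variance under $f$ is therefore $O(h^{-d-2m})$.

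For $m\le2$, Bernstein's inequality on a net of polynomial size bounds the centered derivatives uniformly by

$$Ch^{-m}\big(\log N/(Nh^d)\big)^{1/2}=Ch^{r-m}.$$

The bounded weights $1+\varepsilon_i$ do not affect this argument. Now apply (2.3). ∎

On this event, Propositions 2.4 and 2.6 apply to $\hat f$ and $\hat f^*$. The linear term is

$$\ell=T_f(\hat f-f)=\frac1N\sum_iI_{X_i},\qquad I_x=T_f[K_h(\cdot-x)].$$

Let $V=1$, $\log(1/h)$ or $h^{-D}$ according as $D<0$, $D=0$ or $D>0$.

**Lemma 3.2 (influence).** *Fix $j\in\{0,1,2\}$ and let $h$ be small.*

1. *For every linear functional $\lambda$ of norm one on $C^j$,*
$$|\lambda I_x|\lesssim V^{1/2}h^{-d/2},\qquad\mathbb E(\lambda I_X)^2\lesssim V.$$
*If $D<0$, the same holds for functionals of norm one on $C^{j+1/2}$.*
2. *$\|\mathbb EI_X\|_j\lesssim h^{s+2-j}$.*
3. *If $j=0$, then $\operatorname{Var}\langle a,I_X(p)\rangle\gtrsim V$ for all $p$ and all unit vectors $a$ normal to $M_f$ at $y(p)$.*

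*Proof.* (1) Localize a section $w$ to charts and split it smoothly at frequency $1/h$. The Cauchy–Schwarz inequality bounds the $C^j$ norm of the low part by $CV^{1/2}\|w\|_{H^2}$. The high part is at most $Ch^{2+\alpha-j}\|w\|_{2+\alpha}$. Since $h^{-D}\lesssim V$,

$$\|w\|_j\lesssim V^{1/2}\big(\|w\|_{H^2}+h^{d/2+\alpha}\|w\|_{2+\alpha}\big). \tag{3.1}$$

If $D<0$, the Sobolev embedding lets us replace $j$ by $j+1/2$ on the left.

The section $F(u_f,K_h(\cdot-x))$ is $O(h^{-d})$ and is supported in a set of diameter $O(h)$. Its $L^2$ norm is thus $O(h^{-d/2})$, and its $C^\alpha$ norm is $O(h^{-d-\alpha})$. Proposition 2.4 and (3.1) give the first bound.

For $g\in L^2(\mathbb R^n)$, the Cauchy–Schwarz inequality on each fiber gives $\|F(u_f,K_h*g)\|_{L^2}\lesssim\|g\|_{L^2}$. The size and support bounds in Lemma 3.1 give $|K_h*g|_\alpha\lesssim h^{-d/2-\alpha}\|g\|_{L^2}$. Hence

$$\Big|\int(\lambda I_x)\,g(x)\,dx\Big|=|\lambda T_f(K_h*g)|\lesssim V^{1/2}\|g\|_{L^2}.$$

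So $\int(\lambda I_x)^2dx\lesssim V$, and the second bound follows because $f$ is bounded.

(2) We have $\mathbb EI_X=T_f(K_h*f-f)$. With $\Psi$ from Proposition 2.7, the form of $K$ gives

$$\int\Psi\,(f-K_h*f)=\int(\Psi-\kappa_h*\Psi)(f-\kappa_h*f).$$

The second factor on the right is uniformly $O(h^s)$. The first has $L^1$ norm at most a constant times

$$\sum_{t<h}t^2+\sum_{t\ge h}h^{2+\alpha}t^{-\alpha}\lesssim h^2 .$$

Thus $\|\mathbb EI_X\|_0\lesssim h^{s+2}$. Also $\|\mathbb EI_X\|_{2+\alpha}\lesssim h^{s-\alpha}$, and (2.3) gives the claim.

(3) By (2.6) and the Cauchy–Schwarz inequality, every section $w$ satisfies

$$\big\langle a,T_f\big(K_h*(f\xi_w)\big)(p)\big\rangle^2=\operatorname{Cov}\big(\langle a,I_X(p)\rangle,\xi_w(X)\big)^2\lesssim\|w\|_{H^2}^2\operatorname{Var}\langle a,I_X(p)\rangle .$$

Center the bumps at $p$, and choose $b$ with $\langle a,b(p)\rangle\gtrsim1$, which transversality allows. For $d\le3$, take $w=\omega_t$ with $t$ fixed. The inner product on the left is then $\langle a,b(p)\rangle+O(h^\alpha)$.

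Let $d\ge4$ and $w=\omega_t$ with $t\ge h$. The function $K_h*(f\xi_w)-f\xi_w$ is $O(h^\alpha t^{-2-\alpha})$, and the integral of $|\Psi|$ over its support is $O(t^2)$. So the inner product is $\langle a,b(p)\rangle+O((h/t)^\alpha)$. For $d\ge5$, take $t$ to be a large constant multiple of $h$ and use (2.7). For $d=4$, take $w=\bar\omega_h$ and use (2.8). ∎

### 3.2. Statistical properties

**Theorem 3.3 (rates).** *Under Assumption 2.3, for $j=0,1,2$,*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat u-u_f\|_j\lesssim\epsilon_N(j,r).$$

*In particular, with $r=s$, the Hausdorff risk of $\hat M$ is $O(\epsilon_N(0,s))$.*

*Proof.* The loss is bounded on $\mathcal U$, so events of probability $O(N^{-2})$ can be ignored. In all three regimes,

$$h^{r+2-j}=h^{-D/2}(\log N/N)^{1/2}\lesssim\epsilon_N(j,r).$$

By Proposition 2.6 and Lemma 3.2(2), it suffices to bound $\ell-\mathbb E\ell$.

We always have $\|\ell\|_{2+\alpha}\lesssim h^{-d-\alpha}$, so a net of polynomial size determines $\|\ell-\mathbb E\ell\|_j$ up to $N^{-1}$. Since $Nh^d\ge\log N$, Bernstein's inequality and Lemma 3.2(1) give

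$$\|\ell-\mathbb E\ell\|_j\lesssim(V\log N/N)^{1/2} \tag{3.2}$$

with probability $1-O(N^{-2})$. This is the required rate when $D\ge0$.

When $D<0$, apply Lemma 3.2(1) to Hölder difference quotients of the derivatives of order at most $j$. By Rosenthal's inequality, these derivatives of $\sqrt N(\ell-\mathbb E\ell)$ have bounded $L^m$ norms for each fixed $m$, and their increments have $L^m$ norm $O(|p-p'|^{1/2})$. Kolmogorov's criterion with $m>2d$ gives $\mathbb E\|\ell-\mathbb E\ell\|_j\lesssim N^{-1/2}$. ∎

The rest of the normal-bundle decomposition is learned along with the manifold. For a smooth function $\theta$ on $\mathbb R^n$, put

$$m_\theta(u,f)(p)=\int_{N_{y(p)}M_u}(\theta f)(y(p)+v)\,\chi_v\,\Theta\,dv .$$

For the measure $\chi_vf\,dx$, the function $m_1$ is the marginal density of the base point, and $m_\theta/m_1$ is the conditional mean of $\theta$ on the fiber.

**Corollary 3.4 (decomposition).** *Take $r=s$. For each smooth $\theta$, with probability $1-O(N^{-2})$,*

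$$\|m_\theta(\hat u,\hat f)-m_\theta(u_f,f)\|_0\lesssim(\log N/N)^{s/(2s+d)}.$$

*The same bound holds for $m_\theta/m_1$.*

*Proof.* Add the weights $\theta(y+v)q(v)$ to the definition of the slices. Lemma 3.1 is unchanged, and $m_\theta$ has the form (2.4). The error is therefore $O(|\hat f-f|_0+\|\hat u-u_f\|_2)$, which is $O(h^s)$ by the preceding proof. Finally, $m_1(u_f,f)$ is bounded below. ∎

For inference we use the following known bounds [7, Prop. 2.1 and Lemma A.1; 6, Thm 2]. Let $Y_1,\dots,Y_N$ be independent centered vectors in $\mathbb R^m$, $m\ge3$, with entries bounded by $\Lambda\ge1$. Put $S=N^{-1/2}\sum Y_i$. Let $Z$ be a centered Gaussian vector whose covariance differs entrywise from that of $S$ by at most $\Delta\le1$. Suppose that all coordinate variances of $S$ and $Z$ lie between two fixed positive constants. Then, for all $t$ and all $\eta>0$,

$$
\begin{aligned}
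\big|\mathbb P(\max_lS_l\le t)-\mathbb P(\max_lZ_l\le t)\big|&\lesssim\Big(\frac{\Lambda^2\log^7(mN)}{N}\Big)^{1/6}+\Delta^{1/3}\log^{2/3}\frac m\Delta,\\
\mathbb P(|\max_lZ_l-t|\le\eta)&\lesssim\eta\sqrt{\log m}.
\end{aligned}\tag{3.3}
$$

**Theorem 3.5 (confidence sets).** *Under Assumption 2.3, let $\beta<r<s$. For every $d$,*

$$\sup_{f\in\mathcal F}\Big|\mathbb P_f\big(\operatorname{Haus}(\hat M,M_f)\le\hat q\big)-(1-\nu)\Big|\to0,$$

*and $\hat q=O_{\mathbb P}(\epsilon_N(0,r))$ uniformly over $\mathcal F$.*

*Proof.* Take $j=0$. Put $\tau_N=(V/N)^{1/2}$ and $\ell^*=N^{-1}\sum\varepsilon_iI_{X_i}$, so that $T_f(\hat f^*-f)=\ell+\ell^*$. As in (3.2), with probability $1-O(N^{-2})$,

$$\|\ell\|_0+\|\ell^*\|_0+h^{r+2}\lesssim\tau_N\sqrt{\log N}.$$

Lemma 3.2(2) gives $\|\mathbb EI_X\|_0\lesssim h^{s-r}\tau_N\sqrt{\log N}$.

Choose a fine net $(p_l,a_l)$ of polynomial size in the unit normal bundle of $M_f$, and set

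$$Y_{il}=V^{-1/2}\big\langle a_l,(I_{X_i}-\mathbb EI_X)(p_l)\big\rangle .$$

Apply Proposition 2.6 to $\hat f$ and to $\hat f^*$, and then use (2.5). For some $\gamma'>0$, with probability $1-O(N^{-2})$,

$$
\begin{aligned}
\tau_N^{-1}\operatorname{Haus}(\hat M,M_f)&=\max_lN^{-1/2}\sum_iY_{il}+O(N^{-\gamma'}),\\
\tau_N^{-1}\operatorname{Haus}(\hat M^*,\hat M)&=\max_lN^{-1/2}\sum_i\varepsilon_iY_{il}+O(N^{-\gamma'}).
\end{aligned}
$$

By Markov's inequality, outside a set of samples of probability $O(N^{-1})$, the second line holds with conditional probability at least $1-N^{-1}$.

By Lemma 3.2, the $Y_{il}$ have variances of order one and are bounded by $\Lambda\asymp h^{-d/2}$. Thus $\Lambda^2/N\lesssim h^{2r}$. By Bernstein's inequality, with probability $1-O(N^{-2})$, the matrix $N^{-1}\sum Y_iY_i^{\mathsf T}$ is entrywise within $O(h^r)$ of $\operatorname{Cov}Y_1$.

Let $\Phi_N$ be the continuous distribution function of $\max_lZ_l$, where $Z$ is centered Gaussian with covariance $\operatorname{Cov}Y_1$. Apply (3.3) to the $Y_i$, and conditionally to the $\varepsilon_iY_i$. The distribution function of the first normalized distance is uniformly within $o(1)$ of $\Phi_N$. With probability tending to one, so is the conditional distribution function of the second.

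Hence $\hat q/\tau_N$ lies between two deterministic quantiles of $\Phi_N$ of levels $1-\nu\pm o(1)$, with probability tending to one. This proves the coverage statement. It also places $\hat q$ below the $(1-\nu/2)$-quantile of $\operatorname{Haus}(\hat M,M_f)$, which is $O(\epsilon_N(0,r))$ by Theorem 3.3. ∎

**Theorem 3.6 (optimality).** *Under Assumption 2.3, for $j=0,1,2$ and large $N$,*

$$\inf_{\tilde u}\sup_{f\in\mathcal F}\mathbb E\|\tilde u-u_f\|_j\gtrsim\epsilon_N(j,s),\qquad\inf_{\tilde M}\sup_{f\in\mathcal F}\mathbb E\operatorname{Haus}(\tilde M,M_f)\gtrsim\epsilon_N(0,s),$$

*where the infima are over all estimators.*

*Moreover, let $\nu<1/2$. There are a $C^\infty$ density $f_*\in\mathcal F$ and $c>0$ with the following property. If a random family $\mathcal C_N$ of compact sets satisfies $\liminf_N\inf_{f\in\mathcal F}\mathbb P_f(M_f\in\mathcal C_N)\ge1-\nu$, then its Hausdorff diameter satisfies*

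$$\liminf_N\ \mathbb P_{f_*}\big(\operatorname{diam}\mathcal C_N\ge c\,\epsilon_N(0,s)\big)>0 .$$

*Proof.* Let $f_*$ be a mollification of $f_0$ with $\|f_*\|_s<A$, $\|f_*-f_0\|_0<\delta$ and support in $\Omega$. By elliptic regularity, $u_{f_*}$ is smooth. So $w\mapsto f_*\xi_w$ is bounded from $C^{2+\tau}$ to $C^\tau$ for every $\tau\ge0$.

Put $h=(\log N/N)^{1/(2s+d)}$ and fix a small $\eta>0$. Choose sections $w_1,\dots,w_m$ with disjoint supports as follows.

- If $D<0$, take $m=1$ and $w_1=\eta N^{-1/2}\omega_t$, with $t$ fixed.
- If $D=0$, take $m\asymp h^{-d/4}$ copies of $\eta N^{-1/2}\bar\omega_h$ at separated centers.
- If $D>0$, take $m\asymp h^{-d}$ copies of $\eta h^{s+2-j}\omega_h$ at separated centers.

By (2.7), (2.8) and $N^{-1/2}\le h^{s+d/2}$,

$$\|w_k\|_j\gtrsim\eta\,\epsilon_N(j,s),\qquad\|w_k\|_{2+\tau}\lesssim\eta h^{s-\tau}\quad(0\le\tau\le s).$$

Also $N\|w_k\|_{H^2}^2\lesssim\eta^2$ if $D<0$, and $N\|w_k\|_{H^2}^2\lesssim\eta^2\log N$ otherwise.

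For small $\eta$ and large $N$, the functions $f_k=f_*(1+\xi_{w_k})$ therefore belong to $\mathcal F$. Proposition 2.6 with $r=s$, together with (2.6), gives

$$\|u_{f_k}-u_{f_*}\|_j\gtrsim\eta\,\epsilon_N(j,s). \tag{3.4}$$

By (2.5), the case $j=0$ gives the same separation in Hausdorff distance.

Let $\mathbb P_*$ be the law of the sample under $f_*$, and let $\bar{\mathbb P}$ be the average of its laws under the $f_k$. The functions $\xi_{w_k}$ are centered and have disjoint supports, so

$$\int\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_*}-1\Big)^2d\mathbb P_*=\frac1{m^2}\sum_k\Big[\Big(1+\int f_*\xi_{w_k}^2\Big)^N-1\Big].$$

This is $O(\eta^2)$ if $D<0$. Otherwise it is at most $N^{C\eta^2}/m$, which tends to zero for small $\eta$. So the total variation distance between $\mathbb P_*$ and $\bar{\mathbb P}$ can be made as small as we wish.

An estimator whose error is below half the separation (3.4) with high probability would distinguish these two laws. This proves the risk bounds.

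Under $\bar{\mathbb P}$, the family $\mathcal C_N$ contains some $M_{f_k}$ with probability at least $1-\nu-o(1)$. Under $\mathbb P_*$, it therefore contains both $M_{f_*}$ and some $M_{f_k}$ with probability at least $1-2\nu-\operatorname{TV}(\mathbb P_*,\bar{\mathbb P})-o(1)$. This is positive for small $\eta$, and (3.4) finishes the proof. ∎

These theorems separate two regimes of inference. If $d\le4$, the rate $\epsilon_N(0,r)$ does not depend on $r$. Fix $r\in(1,2)$ and one kernel, and apply Theorem 3.5 with smoothness $\min(s,2)$. This single procedure has exact coverage and a radius of optimal order for every $s>r$.

If $d\ge5$, taking $r$ close to $s$ gives a radius within an arbitrarily small power of $N$ of the optimum. Adaptation is impossible, however. A confidence set that is valid over $\mathcal F$ cannot shrink faster than $\epsilon_N(0,s)$, even at the infinitely smooth density $f_*$.

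### 3.3. Computational properties

Step 2 can be solved by Newton's method, $u\leftarrow u-J(u,\hat f)^{-1}F(u,\hat f)$. On the event of Lemma 3.1, the operators $J(u,\hat f)$, $u\in\mathcal U$, are uniformly close to $J_{f_0}$. For small $\mathcal U$ and $\delta_0$, each step therefore at least halves the $C^{2+\alpha}$ error, from any start in a neighborhood of $u_0$ that does not shrink with $N$. So $O(\log N)$ linear elliptic solves suffice. We do not analyze their discretization.

## 4. Examples

### 4.1. Estimation: centered normal noise

Let $M$ be any smooth closed submanifold with reach greater than $\rho$, and let $Y$ have a smooth positive density on $M$. Given $Y$, let $Z$ be a centered vector in the unit ball of $N_YM$, with a density that is smooth on $NM$. The noise may be skewed and may vary with $Y$. Observe $X=Y+\sigma Z$, where $0<\sigma<\rho_0$ and $\chi_v=1$ for $|v|\le\rho_0$.

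Then $M$ is a principal manifold of $X$. With $\Gamma=M$, formula (2.2) becomes

$$\frac{B(\varphi,\varphi)}{\mathbb E|\varphi(Y)|^2}=\sigma\mathcal R_\sigma(\varphi)-1,\qquad\mathcal R_\sigma(\varphi)=\frac{\mathbb E\big[\sigma Q^{ik}(\sigma Z)\langle Z,\partial_i\varphi\rangle\langle Z,\partial_k\varphi\rangle\big]}{\mathbb E|\varphi(Y)|^2}.$$

In an orthonormal frame, $\sigma Q(\sigma Z)^{-1}$ has eigenvalues $\sigma/(1-\sigma k)$, where $k$ runs over the eigenvalues of the shape operator in the direction $Z$. These increase with $\sigma$. Each min–max value of $\mathcal R_\sigma$ is thus nondecreasing, and it equals $1/\sigma$ for at most one $\sigma$.

So Assumption 2.3 holds for all but countably many noise levels. At those levels our results apply to the latent manifold itself, with no error floor depending on $\sigma$.

### 4.2. Inference: one round of fiber means

In the same model, start from a pilot $M_u$ and move each point to the mean of its fiber. This is the population version of the center of the NBB confidence set for a principal manifold. The derivative of this map at $u=0$ is $H\varphi=\varphi+J\varphi/m_1$, and (2.2) gives

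$$\int\langle H\varphi,\varphi\rangle\,m_1\,dp=\int Q^{ik}\langle v,\partial_i\varphi\rangle\langle v,\partial_k\varphi\rangle f\,dx .$$

Thus a pilot error $\varphi$ disappears to first order if and only if it is parallel for the normal connection.

On the unit circle with uniform angle and independent radial noise $v$, a pilot error $\cos k\theta$ is multiplied by $k^2\,\mathbb E[v^2/(1+v)]$. The concentric bias considered in [25] is the case $k=0$. High-frequency errors are amplified, which is why Algorithm 1 solves the self-consistency equation instead.

## 5. Discussion

The results are local, because a density can have several principal manifolds. The fixed neighborhood $\mathcal U$ selects one of them. By Proposition 2.5, for a generic density every closed principal manifold has such a neighborhood.

The exponents do not depend on $n$, but the constants do. The constants also grow as zero approaches the spectrum of $J_{f_0}$, so the results are not uniform as the noise level tends to zero.

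Three cases remain outside the theory: manifolds with boundary, untrimmed principal manifolds with mass on the medial axis, and densities of smoothness $s\le1$. In the last case, our bound on the remainder in Proposition 2.6 is no longer smaller than the linear term.

## 6. Conclusion

We determined the local minimax rates for closed nondegenerate principal manifolds, their normal spaces and their curvature, and gave confidence sets with exact asymptotic coverage in every dimension. The critical dimension is four for position and two for normal spaces. Over a principal manifold, the normal-bundle decomposition is learned at rates set by the manifold dimension and the smoothness of the density.
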